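# A Short Proof of Structural Maxent Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the duality theorem for the Structural Maxent models of Cortes, Kuznetsov, Mohri and Syed, including its guarantee for approximate dual solutions. The proof combines one identity with one inequality for geometric averages of Gibbs distributions. It uses no duality, minimax or separation theorem, and it needs neither a dual maximizer nor complementary slackness. It applies to finitely many bounded features on a finite or countable space with a positive prior. The regularization parameters, which the original proof requires to be positive, may also be zero. The conditional duality theorem follows as a corollary.

## 1. Introduction

A Maxent model is the distribution closest to a prior among those whose feature averages approximately match the averages of a sample. In Structural Maxent (Cortes et al., 2015), the features are divided into families, each with its own tolerance. Theorem 1 of that paper shows that this problem has the same value as a weighted $L_1$-regularized maximum likelihood problem. It also shows that any nearly optimal parameter vector defines a distribution close to the Maxent solution. Their Theorem 4 is the conditional analogue.

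Such results are usually proved in one of two ways. The first appeals to a general theorem: Fenchel duality (Dudík et al., 2007; Cortes et al., 2015) or Sion's minimax theorem (Sutter et al., 2019). The second, the simplest complete argument previously known to us, shows that the dual has a maximizer and then analyzes its first-order conditions. A recent instance, for moment inequalities under strict feasibility, is Example 5.6 of Ram et al. (2026). Shorter verifications exist (Cover & Thomas, 2006, Theorem 12.1.1; Strimmer, 2026), but they assume that a Gibbs distribution with the required moments is already given.

We reverse the usual order of the argument. We first prove the approximation guarantee for a limit of nearly optimal Gibbs distributions, without knowing that this limit satisfies the constraints. A single identity then gives its feasibility, its optimality and the equality of the two values.

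The closest earlier work is that of Csiszár & Matúš (2003), from whom we take the use of geometric averages along a likelihood-maximizing sequence. Without regularization, inequality (6) below is a case of their inequality for reverse information projections onto log-convex sets; see also Csiszár & Matúš (2012) on generalized dual solutions. Limits of Gibbs distributions also appear in the equality-constrained duality of Della Pietra et al. (1997), and perturbation along a segment is a classical device in minimax proofs (Ekeland & Temam, 1976). Our identity is a form of the usual Lagrangian, and Cortes et al. make the same calculation at the primal optimum. Our contribution is to observe that the inequality survives regularization and, combined with this identity, proves the whole duality theorem.

Section 2 defines the two problems, Section 3 gives the proof, and Section 4 deduces the conditional version. Appendix A justifies the limits when the input space is countably infinite.

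## 2. Optimization problems

Let $\mathcal X$ be finite or countable, let $\Delta$ be the set of distributions on $\mathcal X$, and fix a prior $\mathsf p_0\in\Delta$ that is positive everywhere. Let $S=(x_1,\dots,x_m)$ be a sample, with empirical distribution $\widehat{\mathsf p}$ and empirical average $\mathrm E_S$. Positivity of the prior is only a convention: the dual objective below already requires it on the sample, and any other point of prior probability zero can be deleted without affecting either problem.

Let $\mathbf\Phi=(\mathbf\Phi_1,\dots,\mathbf\Phi_K)\colon\mathcal X\to\mathbb R^N$ be a bounded feature map divided into $K$ blocks, and let $\beta_1,\dots,\beta_K\ge0$. Cortes et al. choose positive $\beta_k$ using Rademacher complexities, but that choice plays no role here. We write $D(\mathsf p\parallel\mathsf q)=\mathrm E_{\mathsf p}[\log(\mathsf p/\mathsf q)]\in[0,+\infty]$ for the relative entropy.

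The primal problem is to minimize over $\Delta$ the function

$$
F(\mathsf p)=\begin{cases}D(\mathsf p\parallel\mathsf p_0)&\text{if }\ \|\mathrm E_{\mathsf p}[\mathbf\Phi_k]-\mathrm E_S[\mathbf\Phi_k]\|_\infty\le\beta_k\ \text{ for all }k,\\ +\infty&\text{otherwise.}\end{cases}
$$

For $\mathbf w\in\mathbb R^N$, the Gibbs distribution is $\mathsf p_{\mathbf w}[x]=\mathsf p_0[x]e^{\mathbf w\cdot\mathbf\Phi(x)}/Z_{\mathbf w}$, where $Z_{\mathbf w}$ is the normalizing constant. The dual problem is to maximize

$$
G(\mathbf w)=\frac1m\sum_{i=1}^m\log\frac{\mathsf p_{\mathbf w}[x_i]}{\mathsf p_0[x_i]}-\sum_{k=1}^K\beta_k\|\mathbf w_k\|_1=c(\mathbf w)-\log Z_{\mathbf w},
$$

where $c(\mathbf w)=\mathbf w\cdot\mathrm E_S[\mathbf\Phi]-\sum_k\beta_k\|\mathbf w_k\|_1$ is a concave function.

## 3. Duality

We begin by expressing the primal objective in terms of the dual one.

**Lemma 1** (Representation of the primal objective)**.** *For every $\mathsf p\in\Delta$,*

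$$
F(\mathsf p)=\sup_{\mathbf w\in\mathbb R^N}\big\{G(\mathbf w)+D(\mathsf p\parallel\mathsf p_{\mathbf w})\big\}.\tag{1}
$$

*Proof.* Since $D(\mathsf p\parallel\mathsf p_{\mathbf w})=D(\mathsf p\parallel\mathsf p_0)-\mathbf w\cdot\mathrm E_{\mathsf p}[\mathbf\Phi]+\log Z_{\mathbf w}$, the expression in braces equals

$$
D(\mathsf p\parallel\mathsf p_0)+\sum_{k,j}\Big(w_{k,j}\big(\mathrm E_S[\Phi_{k,j}]-\mathrm E_{\mathsf p}[\Phi_{k,j}]\big)-\beta_k|w_{k,j}|\Big).
$$

Maximize each term separately: $\sup_{s\in\mathbb R}(sa-\beta|s|)$ is $0$ if $|a|\le\beta$ and $+\infty$ otherwise. $\square$

**Theorem 2.** *In the setting of Section 2, $F$ attains its minimum, and*

$$
\min_{\mathsf p}F(\mathsf p)=\sup_{\mathbf w\in\mathbb R^N}G(\mathbf w).\tag{2}
$$

*Moreover, for every minimizer $\mathsf p^*$ and every $\mathbf w\in\mathbb R^N$,*

$$
D(\mathsf p^*\parallel\mathsf p_{\mathbf w})\le\sup G-G(\mathbf w).\tag{3}
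$$

*In particular, $D(\mathsf p^*\parallel\mathsf p_{\mathbf w})\le\epsilon$ whenever $G(\mathbf w)$ is within $\epsilon$ of $\sup G$.*

*Proof.* Let $\gamma=\sup G$. By (1), $F\ge\gamma$ everywhere, and so $\gamma\le F(\widehat{\mathsf p})<\infty$.

Let $\mathbf v,\mathbf w\in\mathbb R^N$, $0<t<1$ and $\mathbf u=(1-t)\mathbf v+t\mathbf w$. Then $\sum_x\mathsf p_{\mathbf v}[x]^{1-t}\mathsf p_{\mathbf w}[x]^t=Z_{\mathbf u}/(Z_{\mathbf v}^{1-t}Z_{\mathbf w}^t)$, so the concavity of $c$ gives

$$
\begin{aligned}
&(1-t)G(\mathbf v)+tG(\mathbf w)-\log\sum_x\mathsf p_{\mathbf v}[x]^{1-t}\mathsf p_{\mathbf w}[x]^t\\
&\qquad=(1-t)c(\mathbf v)+t\,c(\mathbf w)-\log Z_{\mathbf u}\ \le\ G(\mathbf u)\ \le\ \gamma.
\end{aligned}\tag{4}
$$

Choose $\mathbf v_n$ with $G(\mathbf v_n)\to\gamma$. If $\mathcal X$ is finite, pass to a subsequence along which $\mathsf p_{\mathbf v_n}$ converges to some $\mathsf q\in\Delta$. Put $\mathbf v=\mathbf v_n$ in (4), let $n\to\infty$, subtract $(1-t)\gamma$ and divide by $t$:

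$$
G(\mathbf w)-\frac1t\log\mathrm E_{\mathsf q}\big[(\mathsf p_{\mathbf w}/\mathsf q)^t\big]\le\gamma,\tag{5}
$$

where the expectation is a sum over the support of $\mathsf q$. As a function of $t$, the logarithm vanishes at $0$ and has derivative $\mathrm E_{\mathsf q}[\log(\mathsf p_{\mathbf w}/\mathsf q)]$ there. Letting $t\to0$ therefore gives

$$
G(\mathbf w)+D(\mathsf q\parallel\mathsf p_{\mathbf w})\le\gamma\qquad\text{for all }\mathbf w.\tag{6}
$$

(For infinite $\mathcal X$, the passage from (4) to (6) is in Appendix A.)

By (1), inequality (6) says that $F(\mathsf q)\le\gamma$. Thus $\mathsf q$ minimizes $F$ and (2) holds. Applying (1) to any minimizer $\mathsf p^*$ gives (3). $\square$

**Uniqueness.** By (3) and Pinsker's inequality $\|\mathsf p-\mathsf q\|_1^2\le2D(\mathsf p\parallel\mathsf q)$,

$$
G(\mathbf v_n)\to\sup G\quad\Longrightarrow\quad\|\mathsf p_{\mathbf v_n}-\mathsf p^*\|_1\to0.\tag{7}
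$$

In particular, the minimizer is unique.

**Comparison with the first-order argument.** That argument also needs the calculation in Lemma 1, for weak duality and for (3). It then has four further steps:

1. Prove that $-G$ is coercive, so that a maximizer $\mathbf w^*$ exists.
2. Differentiate $\log Z_{\mathbf w}$ and derive optimality conditions for the nonsmooth objective $G$.
3. Deduce that $\mathsf p_{\mathbf w^*}$ satisfies the constraints.
4. Deduce complementary slackness and use it to match the two values.

Above, these steps are replaced by (4) and its limit. Feasibility needs no separate check, since it is contained in $F(\mathsf q)<\infty$. After Lemma 1, the regularizer enters only through the concavity of $c$.

This is also why $\beta_k=0$ is allowed, although a maximizer may then fail to exist. For example, $\mathcal X=\{0,1\}$, a uniform prior, $\Phi(x)=x$, $S=(1)$ and $\beta_1=0$ give $G(w)=\log2-\log(1+e^{-w})$.

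## 4. Conditional Structural Maxent

In this section, we obtain the conditional theorem by applying Theorem 2 to sequences of labels.

Let $\mathcal X$ now be arbitrary and let $\mathcal Y$ be a finite or countable label set. Fix a sample $S=((x_1,y_1),\dots,(x_m,y_m))$, a positive conditional prior $\mathsf p_0[y|x]$, a bounded feature map $\mathbf\Phi\colon\mathcal X\times\mathcal Y\to\mathbb R^N$ with $K$ blocks, and $\beta_k\ge0$. For conditional distributions, write

$$
\widetilde D(\mathsf p\parallel\mathsf q)=\frac1m\sum_{i=1}^mD\big(\mathsf p[\cdot|x_i]\parallel\mathsf q[\cdot|x_i]\big).
$$

The primal objective is $\widetilde F(\mathsf p)=\widetilde D(\mathsf p\parallel\mathsf p_0)$ if

$$
\Big\|\frac1m\sum_{i=1}^m\mathrm E_{y\sim\mathsf p[\cdot|x_i]}[\mathbf\Phi_k(x_i,y)]-\mathrm E_S[\mathbf\Phi_k]\Big\|_\infty\le\beta_k\quad\text{for all }k,
$$

and $\widetilde F(\mathsf p)=+\infty$ otherwise. With $\mathsf p_{\mathbf w}[y|x]=\mathsf p_0[y|x]e^{\mathbf w\cdot\mathbf\Phi(x,y)}/Z_{\mathbf w}(x)$, the dual objective is

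$$
\widetilde G(\mathbf w)=\frac1m\sum_{i=1}^m\log\frac{\mathsf p_{\mathbf w}[y_i|x_i]}{\mathsf p_0[y_i|x_i]}-\sum_{k=1}^K\beta_k\|\mathbf w_k\|_1.
$$

**Corollary 3.** *In this setting, $\widetilde F$ attains its minimum and $\min\widetilde F=\sup\widetilde G$. For every minimizer $\mathsf p^*$ and every $\mathbf w\in\mathbb R^N$,*

$$
\widetilde D(\mathsf p^*\parallel\mathsf p_{\mathbf w})\le\sup\widetilde G-\widetilde G(\mathbf w).
$$

The statement of Theorem 4 in the appendix of Cortes et al. has $\mathsf p_0$ in place of $\mathsf p_{\mathbf w}$ in its last inequality. This is a misprint: their proof concludes with $\mathsf p_{\mathbf w}$, as here.

*Proof.* To each conditional distribution $\mathsf p$, associate the product distribution $\mathsf p^\otimes[z]=\prod_i\mathsf p[z_i|x_i]$ on $\mathcal Y^m$. Consider the problems of Section 2 on $\mathcal Y^m$, with prior $\mathsf p_0^\otimes$, feature map $z\mapsto\sum_i\mathbf\Phi(x_i,z_i)$, tolerances $m\beta_k$, and the single sample point $(y_1,\dots,y_m)$. The Gibbs distributions are then $\mathsf p_{\mathbf w}^\otimes$, and

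$$
G=m\widetilde G,\qquad D(\mathsf p^\otimes\parallel\mathsf p_{\mathbf w}^\otimes)=m\widetilde D(\mathsf p\parallel\mathsf p_{\mathbf w}),\qquad F(\mathsf p^\otimes)=m\widetilde F(\mathsf p).
$$

By (7), the minimizer of $F$ is an $\ell_1$-limit of products $\mathsf p_{\mathbf v_n}^\otimes$. Its $i$th marginal is therefore $\lim_n\mathsf p_{\mathbf v_n}[\cdot|x_i]$, which depends on $i$ only through $x_i$, and it is the product of these marginals. So it equals $\mathsf r^\otimes$ for some conditional distribution $\mathsf r$.

Hence $\mathsf r$ minimizes $\widetilde F$, $\min F=m\min\widetilde F$, and $(\mathsf p^*)^\otimes$ minimizes $F$ whenever $\mathsf p^*$ minimizes $\widetilde F$. Dividing (2) and (3) by $m$ gives both claims. $\square$

## 5. Conclusion

By the representation (1), Structural Maxent duality amounts to the existence of a distribution whose divergence to each Gibbs distribution is at most that distribution's dual suboptimality. Inequality (4) shows that the limit along a maximizing sequence has this property. The same argument covers relaxed constraints, exact constraints and conditional models.

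## A. Countable input spaces

Here we derive (6) from (4) when $\mathcal X$ is countably infinite. The simplex is no longer compact, but (4) itself forces convergence, by the midpoint argument familiar from the Hilbert projection theorem.

For $a,b\ge0$ and $0<t<1$, let $h_t(a,b)=(1-t)a+tb-a^{1-t}b^t$. This is nonnegative by the arithmetic-geometric mean inequality. Since $1-z\le-\log z$, inequality (4) implies

$$
\sum_xh_t(\mathsf p_{\mathbf v}[x],\mathsf p_{\mathbf w}[x])\le(1-t)\big(\gamma-G(\mathbf v)\big)+t\big(\gamma-G(\mathbf w)\big).\tag{8}
$$

At $t=1/2$, the left side is $\frac12\|\sqrt{\mathsf p_{\mathbf v}}-\sqrt{\mathsf p_{\mathbf w}}\|_2^2$. As $G(\mathbf v_n)\to\gamma$, the nonnegative unit vectors $\sqrt{\mathsf p_{\mathbf v_n}}$ form a Cauchy sequence in $\ell_2(\mathcal X)$. Their limit is $\sqrt{\mathsf q}$ for some $\mathsf q\in\Delta$, and $\mathsf p_{\mathbf v_n}\to\mathsf q$ pointwise.

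Put $\mathbf v=\mathbf v_n$ in (8) and let $n\to\infty$. Fatou's lemma gives

$$
\sum_x\frac{h_t(\mathsf q[x],\mathsf p_{\mathbf w}[x])}{t}\le\gamma-G(\mathbf w).
$$

For $a\ge0$ and $b>0$, we have $h_t(a,b)/t\to a\log(a/b)-a+b$ as $t\to0$, with the convention $0\log0=0$. Since $\mathsf q$ and $\mathsf p_{\mathbf w}$ both sum to one, a second application of Fatou's lemma gives $D(\mathsf q\parallel\mathsf p_{\mathbf w})\le\gamma-G(\mathbf w)$, which is (6). $\square$
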